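# Probabilistic Bisimulation for Uniformity of Random Walks: Completeness on Large Tori and Rigidity on Lattices

Claude

*Autonomous unpublished manuscript*

**Abstract.** Hong, Lin, Rümmer, and Majumdar prove that outcomes of a Markov chain are equally likely by learning a regular bisimulation of the reversed chain. We ask how much this method can prove about random walks. We allow any dimension and any finite generating set of steps with rational probabilities. On all sufficiently large tori $(\mathbb Z/n)^d$, the proof rule is complete: two states have equal probabilities at all times if and only if a bisimulation proves it, if and only if a symmetry of the walk maps one to the other. The same holds for every walk with $k$ steps on a finite abelian group whose order has no prime factor up to $4(k!)^2$. On the infinite lattice the rule is incomplete, but it is rigid: for an irreducible walk, every bisimulation with a finite class is the orbit relation of a finite group of affine symmetries. A local form of this theorem shows that the learning algorithm terminates on irreducible walks absorbed outside dilated rational polytopes, under a condition on the faces that always holds in dimensions one and two. Without that condition, the verification problem is undecidable even for cubes.

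## I. Introduction

Probabilistic bisimulation [3] reduces a statement about all executions of a system to equations between single transitions. This makes it suitable for parameterized systems, where one proof has to cover infinitely many instances. Hong et al. [1], building on [2], represent such proofs by finite automata and find them by active learning. To show that certain states are equally likely, they look for a bisimulation of the *reversed* chain that relates these states and leaves the initial state in a class of its own. We call such a relation a *certificate*.

Certificates can add up probabilities, so they can establish equalities for which no probability-preserving matching of paths exists [1, Sec. VIII]. However, the properties of random walks verified in [1] also follow from reflections. This raises a question: *which equalities between the probabilities of a random walk have a certificate?* The answer also bears on the learning algorithm. That algorithm terminates when the greatest bisimulation is regular, and [1] leaves open the identification of a natural class of systems on which it is complete.

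Two small walks illustrate the difficulty. The first moves on $\mathbb Z$ by $+2$ with probability $1/3$ and by $-1$ with probability $2/3$. At every time it is equally likely to be at $-2$ and at $1$, yet no certificate shows this. The second is the walk on the $4\times4$ triangular torus. It has a certificate relating two states that no symmetry relates. Thus equality of probabilities, provability, and symmetry are three different notions. Section VI gives the details.

*Contributions.* Throughout, a walk has finitely many steps, which generate the underlying group and have rational probabilities.

Firstly, we show that the three notions coincide on all large tori, and on all finite abelian groups whose order has no prime factor up to $4(k!)^2$, where $k$ is the number of steps (Theorem 4).

Secondly, we determine what certificates can prove on $\mathbb Z^d$. For every walk, a certificate relates reachable states only when they are symmetric, except within a bounded distance of the boundary of the reachable cone (Theorem 9). For irreducible walks, we classify all bisimulations having a finite class, or a class whose points are sufficiently far apart (Theorems 10 and 13). The main tool is algebraic: a bisimulation for one walk is respected by an algebra of convolutions that contains a nonzero ideal of the ring of symmetric ones.

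Thirdly, we prove that the learning algorithm of [1] terminates for every walk on tori, and for irreducible walks in rational polytopes without *blocked* faces of positive dimension (Theorem 17). The latter class includes all irreducible walks in intervals and polygons. When blocked faces are allowed, the problem becomes undecidable (Theorem 18).

## II. Preliminaries

### A. Bisimulations and certificates

A *weighted system* consists of a countable set of states and rational weights $\delta(z,x)\ge0$. If $\delta(z,x)>0$, then $z$ is a *predecessor* of $x$. Every state is assumed to have finitely many predecessors. In this paper, *bisimulation* always refers to the reversed system. It is an equivalence relation $\sim$ such that $x\sim y$ implies

$$\sum_{z\in C}\delta(z,x)=\sum_{z\in C}\delta(z,y)\quad\text{for every class } C. \tag{1}$$

We write $[x]$ for the class of $x$. A *class function* is a function that is constant on each class. Put $(P\varphi)(x)=\sum_z\delta(z,x)\varphi(z)$. Three facts follow directly from (1):

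- An equivalence relation is a bisimulation if and only if $P$ maps class functions to class functions.
- If $x\sim y$, then each predecessor of $x$ is related to a predecessor of $y$.
- The equivalence relation generated by a family of bisimulations is a bisimulation.

A *certificate* is a bisimulation in which the initial state forms a class. By the third fact, there is a greatest certificate. Some of our systems have *final* states, which have no outgoing transitions. Splitting each class into its final and nonfinal parts preserves (1), so we also require certificates to keep these parts separate.

Let $p_t(x)$ denote the probability of being at $x$ after $t$ transitions from the initial state.

**Proposition 1** ([1, Sec. V-B]). *If a certificate relates $x$ and $y$, then $p_t(x)=p_t(y)$ for all $t\ge0$.*

Indeed, $p_0$ is a class function and $p_t=P^tp_0$.

### B. Random walks

A *walk* on an abelian group $A$ is a rational probability distribution $\mu$ whose support $S$ is finite and generates $A$. The elements of $S$ are its *steps*, and $k=|S|$. The associated system has weights $\delta(z,x)=\mu(x-z)$ and initial state $0$. Define

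$$G=\{g\in\operatorname{Aut}(A):\mu\circ g=\mu\}.$$

This group acts faithfully on $S$, so $|G|\le k!$. Its orbit relation is a certificate.

Now let $A=\mathbb Z^d$. An *affine symmetry* is a map $z\mapsto gz+b$ with $g\in G$ and $b\in\mathbb Z^d$. The orbit relation of any group of affine symmetries is a bisimulation. The reachable states form the monoid $M$ generated by $S$. The walk is *irreducible* if $M=\mathbb Z^d$.

For $\Omega\subseteq\mathbb Z^d$, the *walk in $\Omega$* is the restriction of $\delta$ to $\Omega$. A point $x$ is *$t$-deep* if $x-s_1-\dots-s_j\in\Omega$ for all $0\le j\le t$ and all steps $s_i$. This is equivalent to $(P^t1)(x)=1$. Hence a bisimulation relates $t$-deep points only to $t$-deep points.

We will also use the following *covering fact*. A proper affine subspace contains at most $m^{d-1}$ points of a translate of $\{1,\dots,m\}^d$. Therefore fewer than $m$ such subspaces cannot cover that cube.

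### C. Learning regular certificates

Our parameterized systems have one finite instance for each $n\ge1$. States are integer vectors $x$ of norm $O(n)$, and the transitions are definable in Presburger arithmetic. We encode $(n,x)$ in binary, padded to the length of $n$ plus a constant. Presburger-definable relations are then regular.

To each state we add a loop whose action records $n$ and whether the state is initial, final, or neither. The greatest bisimulation of the reversed, marked system is then the union of the greatest certificates of the instances. The correctness and termination theorems of [1] take the following form.

**Proposition 2** ([1, Sec. IV-B]). *Let $E$ be a regular set of pairs of states, each pair lying in one instance. If the learning algorithm stops, it returns either a regular family of certificates containing $E$ or a pair in $E$ that has no certificate. It stops whenever the union of the greatest certificates is regular.*

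## III. Completeness on finite abelian groups

We begin with finite groups, where the converse of Proposition 1 can be studied through eigenvalues. We need a theorem of Mann.

**Proposition 3** ([6]). *Suppose $a_1\zeta_1+\dots+a_m\zeta_m=0$, where the $a_i$ are nonzero rationals, the $\zeta_i$ are roots of unity, and no nonempty proper subsum vanishes. Then the order of each $\zeta_i/\zeta_j$ divides the product of the primes up to $m$.*

**Theorem 4** (Completeness). *Let $\mu$ be a walk with $k$ steps on a finite abelian group $A$. Assume one of the following:*

- *(a) $|A|$ has no prime factor up to $4(k!)^2$;*
- *(b) $A=(\mathbb Z/n)^d$, the walk $\mu$ is the reduction of a walk $\mu_0$ on $\mathbb Z^d$, and $n$ is at least a number $n_0$ computable from $\mu_0$.*

*Then the following are equivalent for $x,y\in A$:*

1. *$p_t(x)=p_t(y)$ for all $t\ge0$;*
2. *some certificate relates $x$ and $y$;*
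3. *$y\in Gx$.*

*In case (b), $G$ is the reduction of the corresponding group of $\mu_0$.*

*Proof.* We already know that 3 implies 2 and that 2 implies 1.

Let $\pi$ be a permutation of $S$ that preserves $\mu$. If $\pi$ respects all integer relations between the steps, it extends to a surjective endomorphism, and hence to an element of $G$. Otherwise, choose a relation $\sum c_ss=0$ with $u_\pi:=\sum c_s\pi(s)\ne0$. Let $L$ be the product of the primes up to $2k$. Let $U$ consist of all the $u_\pi$ and one element $L(s-s')$ for each unordered pair of distinct steps. Then $|U|\le2\,k!$.

We can arrange that every element of $U$ has order greater than $4(k!)^2$. In case (a), this holds because these elements are nonzero. In case (b), construct $U$ in $\mathbb Z^d$ for $\mu_0$. A nonzero vector $u$ has order at least $n/\|u\|_\infty$ modulo $n$, which determines $n_0$. For $n\ge n_0$ the steps remain distinct and the $u_\pi$ remain nonzero, so reduction does not change $G$.

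For a character $\chi$ of $A$, put $\lambda(\chi)=\sum_s\mu(s)\chi(s)$. Call $\chi$ *generic* if

$$\{\chi':\lambda(\chi')=\lambda(\chi)\}=\{\chi\circ g:g\in G\}.$$

We claim that $\chi$ is generic whenever $\chi(u)\ne1$ for all $u\in U$. Suppose that $\lambda(\chi')=\lambda(\chi)$, and split

$$\sum_s\mu(s)\chi(s)-\sum_s\mu(s)\chi'(s)=0$$

into minimal vanishing subsums. By Proposition 3, no subsum contains two terms of the first sum, since this would give $\chi(L(s-s'))=1$. Each of the $k$ terms of the first sum needs at least one term of the second, so it has exactly one. Taking absolute values, we obtain a $\mu$-preserving permutation $\pi$ with $\chi'(s)=\chi(\pi s)$ for all $s$. If $\pi$ did not extend to an element of $G$, we would have $\chi(u_\pi)=\chi'(0)=1$. This proves the claim.

The proportion of characters with $\chi(u)=1$ is the reciprocal of the order of $u$. Hence the proportion $\varepsilon$ of nongeneric characters is less than $1/(2\,k!)$.

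Let $f$ be the indicator function of $Gx$, and put $\hat f(\chi)=\sum_zf(z)\chi(z)$. The generic characters form a union of level sets of $\lambda$, and $\hat f$ is constant on each of these sets. By interpolation, there is a polynomial $Q(T)=\sum q_tT^t$ such that $Q(\lambda(\chi))$ equals $\hat f(\chi)$ for generic $\chi$ and $0$ for all other $\chi$. Put $\varphi=\sum q_tp_t$. Since $\hat p_t=\lambda^t$, Fourier inversion gives

$$|\varphi(z)-f(z)|\le\varepsilon|G|<\tfrac12\quad\text{for all } z\in A.$$

Condition 1 implies $\varphi(x)=\varphi(y)$. As $f$ takes only the values $0$ and $1$, it follows that $f(y)=f(x)=1$. $\square$

## IV. Bisimulations on the lattice

Fix a walk $\mu$ on $\mathbb Z^d$. The first example in the introduction shows that the numbers $p_t(x)$ no longer determine the orbit of $x$. We must therefore use more of the structure of a bisimulation than Proposition 1 does.

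### A. The algebra of dilated walks

Let $Y$ be a disjoint union of finitely many copies of $\mathbb Z^d$, with the walk acting on each copy. A Laurent polynomial $a=\sum a_uX^u$ acts on functions on $Y$ by

$$(a\varphi)(x)=\sum_ua_u\varphi(x-u).$$

Choose a positive integer $D$ such that $w=D\mu$ is integer-valued, and set $N=D!$. Define

$$P_m=\sum_{s\in S}w(s)X^{ms}.$$

Let $\mathcal P$ be the $\mathbb Q$-algebra generated by the polynomials $P_{1+Nj}$ for $j\ge0$. The first lemma adapts the multiplier argument of Schur and Wielandt [7].

**Lemma 6.** *For every bisimulation on $Y$, each element of $\mathcal P$ maps class functions to class functions.*

*Proof.* This is true for $P_1=DP$. Suppose it is true for $P_m$, and let $p>D$ be prime. We have $P_m^p\equiv P_{mp}\pmod p$. For a class $C$, the function $P_{mp}1_C$ takes values in $\{0,\dots,D\}$. It is therefore the remainder modulo $p$ of the class function $P_m^p1_C$, and so it is a class function. Each value of $P_{mp}\varphi$ involves only finitely many classes, so the assertion holds for $P_{mp}$. Finally, all prime factors of $1+Nj$ exceed $D$. $\square$

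Let $\mathbb Q[M]$ be the ring of Laurent polynomials with exponents in $M$. Its subring $\mathbb Q[M]^G$ of $G$-invariant elements contains $\mathcal P$. The next lemma gives the reverse inclusion up to one fixed factor.

**Lemma 7.** *There is a nonzero $\kappa\in\mathcal P$ such that $\kappa\,\mathbb Q[M]^G\subseteq\mathcal P$.*

*Proof.* Put $\alpha_s=w(s)X^s$ and $\beta_s=X^{Ns}$, so that

$$P_{1+Nj}=\sum_s\alpha_s\beta_s^{\,j}. \tag{2}$$

The Vandermonde determinant $V=\det(\beta_s^{\,b})_{s\in S,\,0\le b<k}$ is nonzero. For any $j_1,\dots,j_k\ge0$, equation (2) gives the factorization

$$\det\big(P_{1+N(j_a+b)}\big)_{a,b}=\det\big(\beta_s^{\,j_a}\big)_{a,s}\cdot V\prod_s\alpha_s .$$

Let $\mathcal R$ be the ring of all symmetric polynomials over $\mathbb Q$ evaluated at $(\beta_s)_{s\in S}$. For $e\in\mathcal R$, the product $eV$ comes from an alternating polynomial. It is thus a linear combination of the determinants $\det(\beta_s^{\,j_a})$. Setting $\Delta=V^2\prod_s\alpha_s$, we obtain

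$$\Delta\mathcal R\subseteq\mathcal P. \tag{3}$$

In particular, the fraction field $\mathbb F$ of $\mathcal P$ contains $\mathcal R$.

Each $X^s$ is a root of $\prod_{s'}(T^N-\beta_{s'})\in\mathcal R[T]$. Thus $\mathbb Q[M]$ is a finitely generated $\mathcal R$-module, and its fraction field $\mathbb L$ is a finite extension of $\mathbb F$.

Let $\theta$ be an embedding of $\mathbb L$ into its algebraic closure that fixes $\mathbb F$. It permutes the roots of $\prod_s(T-\beta_s)$, say $\theta(\beta_s)=\beta_{\pi s}$. Apply $\theta$ to (2) for $0\le j<k$. Since $V\ne0$, we get $\theta(\alpha_s)=\alpha_{\pi s}$. Raising this equation to the power $N$ gives $w(s)^N=w(\pi s)^N$. Hence $w(s)=w(\pi s)$ and $\theta(X^s)=X^{\pi s}$. As $S$ generates $\mathbb Z^d$, it follows that $\theta(X^u)=X^{gu}$ for some $g\in G$ and all $u$.

Every element of $\mathbb Q[M]^G$ is therefore fixed by all such embeddings, and so lies in $\mathbb F$. The ring $\mathcal R$ is Noetherian, so the $\mathcal R$-submodule $\mathbb Q[M]^G$ of $\mathbb Q[M]$ has finitely many generators $f_i$. Choose a nonzero $a\in\mathcal P$ with $af_i\in\mathcal P$ for all $i$. By (3), we can take $\kappa=a\Delta$. $\square$

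Write $\kappa^*$ for the polynomial obtained from $\kappa$ by negating all exponents.

**Lemma 8.** *Let $C$ be a finite class of a bisimulation on $Y$. For $x\in Y$, put*

$$\psi_x=\sum_{u\,:\,x-u\in C}\ \sum_{g\in G}X^{gu}.$$

*If $x\sim y$, then $\kappa^*(\psi_x-\psi_y)$ has no term with exponent in $M$.*

*Proof.* Let $\langle\cdot,\cdot\rangle$ be the inner product for which the monomials are orthonormal. For $G$-invariant $a$, we have $\langle a,\psi_x\rangle=|G|\,(a1_C)(x)$. By Lemmas 6 and 7, every $f\in\mathbb Q[M]^G$ satisfies

$$0=\langle\kappa f,\psi_x-\psi_y\rangle=\langle f,\kappa^*(\psi_x-\psi_y)\rangle .$$

The polynomial $\kappa^*(\psi_x-\psi_y)$ is $G$-invariant. Taking $f=\sum_gX^{gu}$ shows that its coefficient at any $u\in M$ is zero. $\square$

### B. Rigidity

Our first consequence applies to every walk, irreducible or not.

**Theorem 9.** *There is a number $t$, depending only on $\mu$, such that every certificate of the walk in $M$ satisfies $[x]\subseteq Gx$ for all $t$-deep points $x$. The points of $M$ that are not $t$-deep lie within a bounded distance of the boundary of the cone spanned by $S$.*

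*Proof.* If $M\ne\mathbb Z^d$, add $\mathbb Z^d\setminus M$ as one more class. This gives a bisimulation on $\mathbb Z^d$, because the new class is closed under predecessors and each point receives total weight $1$.

Choose $t$ so that every exponent of $\kappa$ is a sum of at most $t$ steps. Let $x$ be $t$-deep in $M$, and let $y\sim x$. All points of $Gx\cup Gy$ are then $t$-deep. With $C=\{0\}$, every exponent of $\kappa^*(\psi_x-\psi_y)$ therefore lies in $M$. By Lemma 8, this product is zero. Laurent polynomials have no zero divisors, so $\psi_x=\psi_y$, which means $Gx=Gy$.

For the last assertion, a lattice point of the cone far from its boundary can be written as $\sum t_ss$ with all real coefficients $t_s$ large. Rounding the coefficients down leaves an error from a fixed finite set of lattice vectors. Each such vector is an integer combination of steps with bounded coefficients, so the point lies in $M$. Points sufficiently far from the boundary are therefore $t$-deep. $\square$

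For irreducible walks we can describe the bisimulations themselves, without assuming a singleton class.

**Theorem 10** (Rigidity). *Let $\mu$ be irreducible, and let $\sim$ be a bisimulation on $Y$. Suppose that $x\sim y$ and that some finite class meets the copy containing $x$. Then there is $g\in G$ such that $x+u\sim y+gu$ for all $u\in\mathbb Z^d$.*

*In particular, the bisimulations on $\mathbb Z^d$ that have a finite class are exactly the orbit relations of finite groups of affine symmetries.*

*Proof.* If $C$ is a finite class, then the support $C+S$ of $P1_C$ is a finite set and a union of classes. By iteration and irreducibility, every point in the copy of $x$ has a finite class.

Let $x'$ lie in that copy, let $x'\sim y'$, and let $v\in\mathbb Z^d$. Apply Lemma 8 to $C=[x'+v]$. Since $M=\mathbb Z^d$, we obtain $\psi_{x'}=\psi_{y'}$. The monomial $X^{-v}$ occurs in $\psi_{x'}$, so

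$$x'+v\sim y'+g'v\quad\text{for some } g'\in G. \tag{4}$$

It remains to make $g'$ independent of $v$. Put $U_g=\{u:x+u\sim y+gu\}$. By (4), these sets cover $\mathbb Z^d$. Suppose that $U_g$ misses a point $v$. For each $u\in U_g$, apply (4) to the pair $x+u\sim y+gu$ and the vector $v-u$. This gives

$$x+v\sim y+g'v+(g-g')u$$

for some $g'$, and $g'\ne g$ because $v\notin U_g$. The class of $x+v$ is finite, so $U_g$ is contained in finitely many proper affine subspaces. By the covering fact, this cannot hold for every $g$. Hence some $U_g$ equals $\mathbb Z^d$.

On a single copy, let $H$ be the group of affine symmetries $h$ with $h(z)\sim z$ for all $z$. We have shown that its orbits are the classes. It is finite because $h$ is determined by its linear part and by $h(0)\in[0]$. $\square$

### C. Localization

For the rest of this section, let $\mu$ be irreducible. Fix a $G$-invariant Euclidean norm in which the vectors of $\{-1,0,1\}^d$ have length at most $1$. Let $B(x,r)$ be the set of lattice points within distance $r$ of $x$, and put $\eta=\max_{s\in S}|s|$.

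**Lemma 12**†**.** *For every $\rho$ there is $r\ge\rho$ with the following property. Let $\sim$ be a bisimulation of the walk in any set $\Omega$. Let $x\sim y$, where $B(x,r)$ and $B(y,r)$ lie in $\Omega$. Suppose some class meets $B(x,\rho)$ and has at most $|G|$ points in each of $B(x,r)$ and $B(y,r)$. Then there is an affine symmetry $h$ with $h(x)=y$ and $h(z)\sim z$ for all $z\in B(x,\rho)$.*

† Statement 11 is the following standard compactness fact, used only in this proof: *every sequence of relations on a countable set has a subsequence along which membership of each pair is eventually constant.*

*Proof.* Suppose there are counterexamples for arbitrarily large $r$. Pull each relation back to $B(0,r)\times\{1,2\}$ along $(u,1)\mapsto x+u$ and $(u,2)\mapsto y+u$. Pass to a subsequence in which the given class contains $x+u_0$ for a fixed $u_0$, and in which each pair of points is eventually always related or eventually never related.

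The limit is an equivalence relation on two copies of $\mathbb Z^d$. It is a bisimulation, since (1) for one pair involves only finitely many points. It relates $(0,1)$ and $(0,2)$, and the class of $(u_0,1)$ has at most $2|G|$ elements. Theorem 10 gives $g\in G$ such that $(u,1)$ is related to $(gu,2)$ for every $u$. The finitely many of these relations with $|u|\le\rho$ already hold in all late members of the subsequence. This is a contradiction. $\square$

**Theorem 13.** *For every irreducible walk there is $r_0$ with the following property. Let $\sim$ be a bisimulation of the walk in $\Omega\supseteq B(0,r_0)$, and suppose that distinct points of $[0]$ are more than $r_0$ apart. Let $\Omega^\circ$ be the connected component of $0$ in $\{z:B(z,r_0)\subseteq\Omega\}$, where points at distance at most $1$ are adjacent. Then there is a set $H$ of affine symmetries such that $[z]=Hz$ for all $z\in\Omega^\circ$.*

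*If $\Omega=\mathbb Z^d$, then $\sim$ is the orbit relation of a group of affine symmetries.*

*Proof.* Choose $\rho$ so that $B(0,\rho)$ contains a cube with $|G|+1$ points on each side. Let $r$ be given by Lemma 12 for the radius $2\rho+2$. Choose $t$ so that each vector in $B(0,r)$ is a sum of at most $t$ steps, and take $r_0=2r+\rho+1+t\eta$. If $x\in\Omega^\circ$, $z\in B(x,\rho+1)$, and $y\sim z$, then $z$ and $y$ are $t$-deep. Their balls of radius $r$ therefore lie in $\Omega$.

Let $\mathcal A$ be the set of affine symmetries $h$ with $h(0)\in[0]$. Two distinct elements of $\mathcal A$ with the same linear part differ by a translation longer than $2r$. Consequently:

(∗) At most $|G|$ elements of $\mathcal A$ map a given point into a given ball of radius $r$.

For $x\in\Omega^\circ$, let $H_x$ be the set of affine symmetries $h$ with $h(z)\sim z$ for all $z\in B(x,\rho+1)$. If $[x]\subseteq\mathcal Ax$, then (∗) lets us apply Lemma 12, with the class $[x]$, to every pair $z\sim y$ with $z\in B(x,\rho+1)$. This yields

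$$[z]=H_xz\quad\text{for all } z\in B(x,\rho+1). \tag{5}$$

In particular, (5) holds for $x=0$. Put $H=H_0\subseteq\mathcal A$.

Suppose that (5) and $H_x=H$ hold at $x$, and let $x'\in\Omega^\circ$ be adjacent to $x$. Then $[x']=Hx'\subseteq\mathcal Ax'$, so (5) holds at $x'$ as well. Hence $H_{x'}z=Hz$ for all $z\in B(x',\rho)$.

Take $h\in H_{x'}$. At each point of $B(x',\rho)$, it agrees with some $h'\in H$. Any such $h'$ satisfies $|h'(x')-h(x')|\le2\rho$, so by (∗) at most $|G|$ maps $h'$ occur. By the covering fact, $h$ equals one of them. Thus $H_{x'}\subseteq H\subseteq\mathcal A$. The same argument with the two sets exchanged gives $H_{x'}=H$. The first assertion follows by connectedness.

If $\Omega=\mathbb Z^d$, every element of $H$ preserves every class. The group generated by $H$ then has the classes as its orbits. $\square$

## V. Learning certificates for parameterized walks

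### A. Walks in polytopes

Let $\mu$ be irreducible, and let

$$K=\{z\in\mathbb R^d:a_i\cdot z\le1\text{ for all } i\in I\}$$

be a rational polytope, with one inequality for each facet. Instance $n$ starts at $0$ and stops on leaving $nK$. Its *live* states form the set $\Omega_n=nK\cap\mathbb Z^d$, and its final states form $(\Omega_n+S)\setminus\Omega_n$.

Let $\approx_n$ be the greatest certificate of this instance. It contains the orbit relation of $\Gamma=\{g\in G:gK=K\}$. Call a state $x$ *exceptional* if its class is larger than $\Gamma x$.

**Definition 14.** For a nonempty proper face $\Phi$ of $K$, let $J(\Phi)\subseteq I$ index the facets containing $\Phi$. The face is *passable* if some vertex $s$ of the convex hull of $S$ satisfies $a_j\cdot s\ge0$ for all $j\in J(\Phi)$, with at least one strict inequality. Otherwise the face is *blocked*.

Thus a face is passable when the reversed walk can leave it by an extreme step. By irreducibility, every facet is passable. The next lemma carries information from the interior to the boundary along such steps.

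**Lemma 15.** *Let $s$ be a vertex of the convex hull of $S$, let $T\ge1$, and let $x$ be a state. Suppose that for every $z\approx_nx$ with $|z-x|\le4|\Gamma|T\eta$, the points $z-s,\dots,z-Ts$ are live and $z-Ts$ is not exceptional. Then $x$ is not exceptional.*

*Proof.* Choose a linear functional $\ell$ with $\ell(s')>\ell(s)$ for all steps $s'\ne s$. Suppose that $y\approx_nx$ and $y\notin\Gamma x$.

Let $z\in\Gamma x\cup\Gamma y$ be within the stated distance of $x$, and take $z'$ in the other of these two orbits. By matching predecessors, we find steps $s_i$ and $\gamma\in\Gamma$ with $z'-s_1-\dots-s_T=\gamma(z-Ts)$. Then

$$z'':=\gamma^{-1}z'=z+\sum_{i=1}^T(\gamma^{-1}s_i-s).$$

Since $z''\ne z$, we have $\ell(z'')>\ell(z)$. Also $|z''-z|\le2T\eta$. Starting at $x$ and repeating this construction $2|\Gamma|$ times gives $2|\Gamma|+1$ distinct points of $\Gamma x\cup\Gamma y$, which is impossible. $\square$

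**Theorem 16.** *For every irreducible walk and every polytope $K$ as above, there is a constant $c$ such that the following hold for all $n\ge c$.*

1. *Every exceptional live state is within distance $c$ of a blocked face of $nK$.*
2. *Every exceptional final state is within distance $c$ of a face of $nK$ of codimension at least two.*

*Proof.* Define the slacks $\sigma_i(x)=n-a_i\cdot x$. We first record a geometric fact.

(∗∗) Fix $b$ and a nonempty $J\subseteq I$. If $n$ is large and $x\in nK$ satisfies $\sigma_j(x)\le b$ for all $j\in J$, then the facets in $J$ meet in a face $\Phi$, and the distance from $x$ to $n\Phi$ is bounded independently of $n$.

To see this, put $F(z)=\sum_{j\in J}(1-a_j\cdot z)$, so that $F(x/n)\le|J|b/n$. If the facets do not meet, then $F$ has a positive minimum on $K$, which bounds $n$. If they meet in $\Phi$, then $\operatorname{dist}(z,\Phi)\le C_0F(z)$ holds at the vertices of $K$ for some constant $C_0$. By convexity it holds on all of $K$, and rescaling gives (∗∗).

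Call $J\subseteq I$ *admissible* if it contains $J(\Phi)$ for no blocked face $\Phi$. We prove the following by induction on $|J|$: for admissible $J$ there is $c_J$ such that, for $n\ge c_J$, no live state with $\sigma_i\ge c_J$ for all $i\notin J$ is exceptional.

*Base case.* Let $J=\emptyset$. Apply Theorem 13 to the restriction of $\approx_n$ to $\Omega_n$. Since $[0]=\{0\}$, we have $H\subseteq G$. For a suitable constant $b_0$ and large $n$, every lattice point with all slacks at least $b_0$ lies in $\Omega_n^\circ$, as one sees by rounding points on the segment joining it to $0$.

If $g\in G\setminus\Gamma$, then $gK\not\subseteq K$, because $g$ has finite order. So $g$ maps some closed ball in the interior of $K$ to the complement of $K$. For large $n$, the dilate of this ball contains a point of $\Omega_n^\circ$. But $H$ maps $\Omega_n^\circ$ into $\Omega_n$. Hence $H\subseteq\Gamma$, and no point of $\Omega_n^\circ$ is exceptional.

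*Induction step.* Let $b=\max_{j\in J}c_{J\setminus\{j\}}$, and let $c_J\ge b$ be sufficiently large. Suppose that $x$ is live and exceptional, with $\sigma_i(x)\ge c_J$ for all $i\notin J$. By the induction hypothesis, $\sigma_j(x)<b$ for all $j\in J$. By (∗∗), $x$ is at bounded distance from $n\Phi$, where $\Phi$ is the intersection of the facets in $J$. All slacks indexed by $J(\Phi)$ are then bounded, which forces $J(\Phi)=J$. Thus $\Phi$ is passable.

Take $s$ as in Definition 14, with $a_j\cdot s>0$ for some $j\in J$, and choose $T$ with $Ta_j\cdot s\ge b$. Let $z$ be a live state within distance $4|\Gamma|T\eta$ of $x$. Along $z,z-s,\dots,z-Ts$, the slacks in $J$ do not decrease. The other slacks stay at least $b$, since $c_J$ is large. These points are therefore live, and $\sigma_j(z-Ts)\ge b$. By the hypothesis for $J\setminus\{j\}$, the point $z-Ts$ is not exceptional. Lemma 15 now gives a contradiction.

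To obtain assertion 1, let $c^*$ be the largest of the constants $c_J$. For an exceptional live state $x$, the set $\{i:\sigma_i(x)<c^*\}$ cannot be admissible. Hence (∗∗) places $x$ near a blocked face.

For assertion 2, let $x$ be a final state far from all faces of codimension at least two. Some $\sigma_j(x)$ is negative, so $\sigma_j$ is bounded at a live predecessor of $x$. By (∗∗) applied to the sets $\{i,j\}$, all other slacks are large near $x$. Choose a vertex $s$ of the convex hull of $S$ maximizing $a_j\cdot s$. Any final state $z$ near $x$ has a live predecessor $z-s'$, and $\sigma_j(z-s)\ge\sigma_j(z-s')\ge0$. So $z-s$ is live. It is not exceptional by assertion 1, since blocked faces have codimension at least two. Lemma 15 with $T=1$ completes the proof. $\square$

### B. Termination of the learner

**Theorem 17** (Termination). *Consider either of the following parameterized systems:*

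- *(a) the reductions to $(\mathbb Z/n)^d$ of any walk on $\mathbb Z^d$;*
- *(b) an irreducible walk stopped on leaving $nK$, where $K$ has no blocked face of positive dimension.*

*Then the greatest certificate is definable in Presburger arithmetic, uniformly in $n$. Hence the learning algorithm of [1] terminates for every regular set $E$ of pairs and decides whether all of them have certificates.*

*Proof.* In case (a), represent the states by $\{0,\dots,n-1\}^d$. For $n\ge n_0$, Theorem 4 says that $x$ and $y$ are related exactly when $y-gx=nv$ for some $g\in G$ and $v\in\mathbb Z^d$. Only a fixed finite set of vectors $v$ can occur, so this condition is Presburger-definable. The instances with $n<n_0$ contribute finitely many pairs.

In case (b), Theorem 16 bounds the number of exceptional live states by a constant $b$ independent of $n$. On live states, $\approx_n$ therefore consists of the $\Gamma$-orbit relation and at most $b^2$ further pairs. Every state has at most $k$ predecessors, so a Presburger formula can express that the orbit relation together with $b^2$ given pairs is a certificate on $\Omega_n$. Two live states are related by $\approx_n$ exactly when some such certificate relates them. Two final states are related exactly when they receive the same weight from every live class. Both conditions are first-order.

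Proposition 2 gives termination. $\square$

The condition in (b) always holds for $d\le2$, since every proper face of positive dimension is then a facet. It also holds for cubes of any dimension when $S$ is closed under sign changes of the coordinates, whatever the probabilities are. In that case, take an extreme step with a nonzero entry in one of the constrained coordinates and adjust its signs.

### C. Blocked faces

The condition on faces cannot be omitted. A blocked face can hold a vector addition system, which allows us to adapt Jančar's construction for Petri nets [8].

**Theorem 18.** *Suppose we are given $d$, an irreducible walk on $\mathbb Z^d$ stopped on leaving $[-n,n]^d$, and vectors $\alpha,\beta\in\{0,1\}^d$. Put $x_n=\alpha-(n,\dots,n)$ and $y_n=\beta-(n,\dots,n)$. It is undecidable whether $x_n\approx_ny_n$ for all $n$. It is also undecidable whether $p_t(x_n)=p_t(y_n)$ for all $n$ and $t$.*

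*Proof.* Translate the cube to $[0,2n]^d$, so that the walk starts at its centre. We give all $k$ steps equal probability and describe their negatives, called *moves*. The predecessors of a point are obtained by adding a move and staying in the cube.

Take a two-counter machine in which no instruction jumps to itself. Use a coordinate for each instruction $q$ and two more, $q^0$ and $q^1$, for each test. Add coordinates for the two counters, for two flags $f_0,f_1$, and two further coordinates $z_1,z_2$. Identify coordinates with unit vectors. The machine contributes the following moves.

| Instruction $q$ | Moves |
|---|---|
| increment $c$ and go to $q'$ | $q'-q+c$ |
| if $c=0$ go to $q'$, else decrement $c$ and go to $q''$ | $q''-q-c$; $\ q^0-q$; $\ q'-q^0$; $\ q^1-q-c$; $\ q'-q^1+c+f_{1-i}-f_i$ for $i=0,1$ |
| halt | $z_1-q-f_0$ |

We add the auxiliary moves $-z_1$, $-z_2$, $2z_1-z_2$, $2z_2-z_1$, and $\pm e-z_1$ for every other coordinate $e$. None of them is available when $z_1=z_2=0$. On the coordinates $(z_1,z_2)$ they allow the cycle

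$$(1,0)\to(0,2)\to(2,1)\to(2,0)\to(1,0),$$

whose last move can change any other coordinate by $\pm1$. They also allow $(j+1,j)\to(j,j+2)\to(j+2,j+1)$. Hence the walk is irreducible. Moreover, moves lead within the cube from every point with $(z_1,z_2)=(1,0)$ to the centre. Each such point therefore has positive probability at some time.

For a counter vector $v$, write $\langle q,v,i\rangle=q+v+f_i$. The *pair* of a machine configuration $(q,v)$ consists of $\langle q,v,0\rangle$ and $\langle q,v,1\rangle$. Let $\alpha,\beta$ be the pair of the initial configuration, with both counters zero. We regard a successful zero test as passing through $q^0$.

If $q$ tests $c$ and $c$ is positive in $v$, then $\langle q^0,v,i\rangle$ and $\langle q^1,v-c,1-i\rangle$ have the same unique predecessor $\langle q',v,i\rangle$. Call such points *twins*. Now consider the pair of a nonhalting configuration on the run. The predecessors of its two members match bijectively. They form the pair of the next configuration, unless a counter would exceed $2n$. At a test with a positive counter, they additionally form two pairs of twins.

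If the machine never halts, then the twins and the pairs along the run generate a certificate in each instance.

If it halts with counter vector $v$, choose $n$ so that the run fits in the cube. Twins have equal probabilities at all times. Cancelling their contributions along the run gives

$$p_{t+m}(\alpha)-p_{t+m}(\beta)=k^{-m}\,p_t(v+z_1),$$

where $m$ is the number of configurations on the run. The right side is positive for some $t$. By Proposition 1, both properties in the theorem are thus equivalent to nonhalting. $\square$

In view of Proposition 2, there is an irreducible walk in a cube whose greatest certificates do not form a regular relation.

## VI. Case studies

*a) Walks in intervals and cubes.* Consider any irreducible walk on $\mathbb Z$, stopped on leaving $[-n,n]$. By Theorem 16, for large $n$ its greatest certificate is $x\approx\pm x$ if $\mu$ is symmetric, and the identity otherwise. This covers the program RandWalk of [1], modelled with one transition per loop iteration. For the symmetric nearest-neighbour walk in a large cube, the live classes are the orbits of the signed permutations.

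*b) A true equality without a certificate.* Let $\mu(2)=1/3$ and $\mu(-1)=2/3$ on $\mathbb Z$. The points $-2$ and $1$ can be occupied only at times $t=3m+2$, and then

$$3^tp_t(-2)=\binom{3m+2}{m}2^{2m+2}=\binom{3m+2}{m+1}2^{2m+1}=3^tp_t(1).$$

Here $G$ is trivial, so by Theorem 10 the only certificate is the identity. By Theorem 4, the equality fails at some time on every sufficiently long cycle.

*c) A certificate without a symmetry.* On $(\mathbb Z/4)^2$, take the steps $\pm(1,0)$, $\pm(0,1)$, $\pm(1,1)$ with equal probabilities. The underlying graph is the strongly regular Shrikhande graph, so the partition into $\{0\}$, $S$, and the remaining nine points is a certificate. It relates $(2,0)$ and $(1,2)$, which have different orders. Theorem 4 thus needs a size condition.

*d) Random sums.* A running sum together with its time counter is a reducible walk on $\mathbb Z^2$. Take the steps $(1,0)$, $(1,1)$, $(1,3)$ with equal probabilities. Then $G$ is trivial, but pairing $(t,0)$ with $(t,3t)$ for each $t$ gives a certificate on $M$. The boundary exception in Theorem 9 is therefore necessary.

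*e) Infinite classes.* For the simple walk on $\mathbb Z^2$, take the diagonals $x_1+x_2=j$ as classes, and split only the diagonal $j=0$ by the parity of $x_1$. This is a bisimulation. Every affine symmetry preserving all its classes also preserves the parity of $x_1$ on the diagonal $j=2$. So it is not an orbit relation, and Theorems 10 and 13 need a hypothesis on the classes.

*f) Limitations.* The constants in Theorems 13 and 16 come from a compactness argument, and we give no bound on them or on the running time of the learner. For polytopes, we determine which equalities have certificates, up to the exceptions in Theorem 16. We do not claim that every true equality has one.

## VII. Related work

*a) Uniformity.* The proof rule and the learning algorithm studied here are due to Hong et al. [1], [2]. Bisimulation of the reversed chain is also known as exact lumpability [9], and Crane et al. [10] study the lumping of walks on finite groups onto cosets. Coupling proofs of uniformity were developed by Barthe et al. [4] and automated by Albarghouthi and Hsu [5]. An element of $G$ gives a particularly simple coupling, which applies one fixed permutation to every step. Under the hypotheses of Theorem 4, couplings of this form already prove every equality that holds at all times.

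*b) Walk counts.* The closest precedent for Theorem 4 is the work of Verbitsky and Zhukovskii [11]. They show that walk counts to a marked vertex separate the vertices of almost all circulant graphs, up to reflection in the undirected case. Their criterion requires that there be no accidental coincidences of eigenvalues. Kluge [12] proves that individualization and refinement canonize all circulants of prime order. Theorem 4 is a worst-case statement, covers noncyclic groups and composite orders, and tolerates such coincidences. Its rounding step is a form of the uncertainty principle of Donoho and Stark [13]. Belmans et al. [14] construct coincidences of another kind, between the return probabilities of distinct lattice walks.

*c) Bisimulation and symmetry.* Bisimulations of graphs are also called equitable partitions or balanced colourings. Neuberger et al. [15] conjecture that all equitable partitions of rectangular grid graphs are orbit partitions. That statement has no singleton hypothesis, and we do not address it. Example (e) is a version of the diagonal construction of Golubitsky et al. [16]. The congruence in Lemma 6 comes from the theory of Schur rings [7], which have been classified over $\mathbb Z$ [17] and $\mathbb Z^2$ [18]. A Schur ring is closed under convolution with each of its classes, whereas a bisimulation is only assumed to respect one operator. Lemma 7, which starts from the classical factorization of Hankel determinants, is what allows us to work under this weaker assumption.

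## VIII. Conclusion

For a fixed random walk on a large torus, certificates prove exactly the equalities of probabilities that hold at all times. On the lattice, an irreducible walk has no bisimulations with a finite class other than those given by its symmetries. This rigidity persists near passable faces of a polytope and gives a class of parameterized systems on which bisimulation learning is a decision procedure.

Two questions remain. One is the least dimension in which blocked faces make the greatest certificate nonregular, which by Theorem 17 is at least three. The other is whether equality of probabilities at all times forces symmetry deep inside a large polytope, as it does on a large torus.
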